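# A short proof of the stable limit theorem for the sample covariance operator of infinite variance functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. observations in a separable Hilbert space that are regularly varying with index $\alpha\in(0,2)$. Under an additional condition on their projections, Kokoszka and Kulik proved that the rescaled sample covariance operator converges in distribution to an $(\alpha/2)$-stable Hilbert–Schmidt operator. We give a short proof based on one limit formula for Laplace transforms of scalar sums. Three choices of the test function in this formula identify the limit, prove convergence to it, and remove the sample mean. The proof uses no domain of attraction theorem, point process or truncation. It does not need the condition on projections and also gives convergence in the trace norm.

*AMS 2020 Subject Classification:* primary 62E20; secondary 60E07

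*Keywords:* Functional data, Infinite variance, Laplace transform, Principal components, Regular variation

## 1. Introduction

Principal components are a basic means of summarizing a sample of curves, see Horváth and Kokoszka [11]. For observations $X_1,\dots,X_N$ in a real separable Hilbert space $L^2=L^2(\mathcal U)$, they are the eigenfunctions of

$$
\widehat C=\frac1N\sum_{n=1}^N (X_n-\bar X_N)\otimes(X_n-\bar X_N),
\qquad (x\otimes y)(z)=\langle x,z\rangle y .
$$

The behavior of $\widehat C$ for i.i.d. data depends on their tails. With four finite moments it is asymptotically normal, see Dauxois et al. [5]. Kokoszka et al. [13] studied regularly varying data with index $\alpha\in(2,4)$, for which $\widehat C$ still estimates a population covariance operator. For $\alpha\in(0,2)$ there is no such operator. The main result of Kokoszka and Kulik [12], their Theorem 2, is that under a condition on the projections of the data a rescaled $\widehat C$ then has a random, $(\alpha/2)$-stable limit. Our purpose is to simplify the proof of that theorem.

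The proof in [12] transfers regular variation from $X$ to $X\otimes X$ using [13], and verifies the hypotheses of the domain of attraction theorem of Kuelbs and Mandrekar [14]. It then converts the normalizing sequence and the spectral measure of that theorem into those of $X$. The Marcinkiewicz–Zygmund law of large numbers removes the sample mean.

Other routes are available. Domains of attraction in Banach spaces are treated by Giné [10] and Araujo and Giné [2], and an approach through order statistics is due to LePage et al. [15]. The closest general result is that of Davydov et al. [6, Section 4]. They obtain stable limits of index less than one in convex cones, including separable Banach spaces, from the convergence of point processes. The limit of the uncentered sums $\sum X_n\otimes X_n$ can also be deduced from their work, in either of the norms considered below. The usual form of the point process argument separates large observations from small ones, as in Resnick [16], Balan and Saidani [3] and the finite dimensional Lemma 10 of [12]. Recently, Adrat et al. [1] used Poisson representations to obtain rates in the scalar stable limit theorem.

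We work instead with the scalar sums $\sum_n\|X_n\|^r w(X_n/\|X_n\|)$, where $r>\alpha$ and $w$ takes values in the closed right half-plane. The limit of their Laplace transforms follows from the definition of regular variation and a gamma integral. An imaginary $w$ then gives the characteristic functional, a nonnegative $w$ controls the error of finite dimensional projection, and a constant $w$ controls the sample mean.

The ingredients are classical. For positive scalars, the Laplace transform argument is in Feller [9, Sections XIII.5–6]. For $w\ge0$, our limit is the Laplace functional of a stable random measure, see Davydov et al. [7]. Combining characteristic functionals with finite dimensional approximation is standard in Banach spaces, see [2]. Our contribution is to make a single computation supply all parts of the proof.

Section 2 contains the assumption and two standard facts. The results are stated in Section 3 and proven in Section 4.

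## 2. Preliminary results

Let $\mathbb S$ be the unit sphere of $L^2$. Put $\Theta=X/\|X\|$ and $\Theta_n=X_n/\|X_n\|$, with a fixed unit vector as the value when the norm vanishes. Our only assumption is Assumption 1 of [12], written in polar form.

**Assumption 1.** The functions $X,X_1,X_2,\dots$ are i.i.d. in $L^2$, and $X$ is regularly varying with index $\alpha\in(0,2)$ and angular probability measure $\Gamma_X$. That is, $P(\|X\|>u)>0$ for all $u$, and for every $t>0$ and every bounded continuous $f:\mathbb S\to\mathbb C$,

$$
\lim_{u\to\infty}\frac{E\big[f(\Theta)I_{\{\|X\|>tu\}}\big]}{P(\|X\|>u)}=t^{-\alpha}\int_{\mathbb S}f\,d\Gamma_X .
$$

Let $a_N>0$ be a quantile sequence, meaning that $NP(\|X\|>a_N)\to1$. Then $a_N\to\infty$, so

$$
NE\big[f(\Theta)I_{\{\|X\|>ta_N\}}\big]\to t^{-\alpha}\int_{\mathbb S}f\,d\Gamma_X,\qquad t>0. \tag{1}
$$

The first fact is a weak form of Potter's bound, see Bingham et al. [4, Theorem 1.5.6]. We include its proof.

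**Fact 1.** Suppose Assumption 1 holds and $\beta>\alpha$. There is a constant $c$ such that, for all large $N$ and all $t>0$,

$$
NP(\|X\|>ta_N)\le c\,(1+t^{-\beta}).
$$

**Proof.** Set $G(u)=P(\|X\|>u)$. Since $G(v)/G(2v)\to2^\alpha$, there is $v_0>0$ with $G(v)\le2^\beta G(2v)$ for $v\ge v_0$. If $v_0\le v\le u$, doubling $v$ until it lies in $[u,2u)$ gives $G(v)\le(2u/v)^\beta G(u)$. If $0<v<v_0\le u$, the same bound holds with the extra factor $1/G(v_0)$, because $G(v)\le1\le(2u/v_0)^\beta G(u)/G(v_0)$. For $t\le1$, take $u=a_N$ and $v=ta_N$. For $t>1$, use the monotonicity of $G$. ∎

The second fact is in Dudley [8, Theorem 11.3.3 and Corollary 11.5.5].

**Fact 2.** For random elements $U,V$ of a separable Banach space, set

$$
\rho(U,V)=\sup\big\{|Ef(U)-Ef(V)|:\ \sup|f|+\operatorname{Lip}(f)\le1\big\}.
$$

Then $\rho$ is a complete metric on the set of Borel distributions, and it metrizes weak convergence.

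If $U$ and $V$ are defined on the same probability space, then

$$
\rho(U,V)\le E\min(2,\|U-V\|)\le3\big(1-Ee^{-\|U-V\|}\big). \tag{2}
$$

We write $\mathcal S$ for the Hilbert–Schmidt operators on $L^2$ and $\mathcal T$ for the trace class operators. Both are separable Banach spaces, and $\mathcal T$ embeds continuously in $\mathcal S$. In both spaces, $x\otimes y$ has norm $\|x\|\,\|y\|$.

## 3. General convergence results

### 3.1. Asymptotic behavior of the sample covariance operator

For $p\in(0,1)$, set $s_p=\Gamma(1-p)\cos(\pi p/2)$, where $\Gamma(\cdot)$ is the gamma function.

**Theorem 1.** *Suppose Assumption 1 holds, and let $p=\alpha/2$. Then*

$$
Na_N^{-2}\widehat C\xrightarrow{d}C_\infty\quad\text{in }\mathcal S,
$$

*where $C_\infty$ is strictly $p$-stable and, for $\phi\in\mathcal S$,*

$$
E\exp\{i\langle\phi,C_\infty\rangle_{\mathcal S}\}
=\exp\Big\{-s_p\int_{\mathbb S}|\langle\phi,x\otimes x\rangle_{\mathcal S}|^{p}\,\Gamma_X(dx)+iC(\alpha,\phi)\Big\}, \tag{3}
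$$

*with*

$$
C(\alpha,\phi)=s_p\tan\Big(\frac{\pi\alpha}{4}\Big)\int_{\mathbb S}\operatorname{sign}\big(\langle\phi,x\otimes x\rangle_{\mathcal S}\big)\,|\langle\phi,x\otimes x\rangle_{\mathcal S}|^{p}\,\Gamma_X(dx).
$$

*Moreover, $C_\infty\in\mathcal T$ a.s., and the convergence also holds in $\mathcal T$.*

**Remark 1.** The assertion in $\mathcal S$ is Theorem 2 of [12] without its Assumption 2 on projections. The existence of $C_\infty$ is part of what we prove. The argument also covers multivariate observations, which are treated separately in [12].

### 3.2. Convergence of eigenvalues and explained variance

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\widehat C$, completed by zeros. Their convergence is shown in [12, Proposition 4]. The proportion of explained variance also involves the trace, which is continuous on $\mathcal T$ but, in infinite dimension, not in the norm of $\mathcal S$.

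**Corollary 1.** *Under Assumption 1, $C_\infty$ is a.s. symmetric and nonnegative, and its eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ satisfy $0<\sum_j\Lambda_j<\infty$ a.s. For every $Q\ge1$, with the convention $0/0=0$,*

$$
Na_N^{-2}(\hat\lambda_1,\dots,\hat\lambda_Q)\xrightarrow{d}(\Lambda_1,\dots,\Lambda_Q),
\qquad
\frac{\sum_{j\le Q}\hat\lambda_j}{\sum_{j\ge1}\hat\lambda_j}\xrightarrow{d}\frac{\sum_{j\le Q}\Lambda_j}{\sum_{j\ge1}\Lambda_j}.
$$

## 4. Proofs of the results of Section 3

For $r>\alpha$ and $w:\mathbb S\to\mathbb C$, define

$$
T_{N,r}(w)=\sum_{n=1}^N\Big(\frac{\|X_n\|}{a_N}\Big)^r w(\Theta_n).
$$

Complex powers are principal values, with $0^p=0$. For $p>0$, the map $z\mapsto z^p$ is continuous on $\{\operatorname{Re}z\ge0\}$.

**Lemma 1.** *Suppose Assumption 1 holds, $r>\alpha$ and $p=\alpha/r$. If $w$ is bounded and continuous and $\operatorname{Re}w\ge0$, then*

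$$
Ee^{-T_{N,r}(w)}\to L_p(w):=\exp\Big\{-\Gamma(1-p)\int_{\mathbb S}w^p\,d\Gamma_X\Big\}.
$$

**Proof.** Assume first that $\operatorname{Re}w\ge\epsilon>0$. Put $Y_N=(\|X\|/a_N)^r$ and $W=w(\Theta)$. The identity $1-e^{-yz}=\int_0^yze^{-tz}dt$ and Fubini's theorem give

$$
z_N:=N\big(1-Ee^{-Y_NW}\big)=\int_0^\infty NE\big[We^{-tW}I_{\{\|X\|>t^{1/r}a_N\}}\big]\,dt .
$$

By (1), the integrand tends to $t^{-p}\int_{\mathbb S}we^{-tw}d\Gamma_X$ for each $t>0$. By Fact 1 with $\beta\in(\alpha,r)$, its modulus is bounded, for large $N$, by the integrable function $c\|w\|_\infty e^{-\epsilon t}(1+t^{-\beta/r})$. Hence

$$
z_N\to\int_{\mathbb S}\int_0^\infty t^{-p}we^{-tw}\,dt\,d\Gamma_X=\Gamma(1-p)\int_{\mathbb S}w^p\,d\Gamma_X .
$$

The inner integral is the gamma integral, which extends analytically from positive arguments to the open right half-plane. By independence, $Ee^{-T_{N,r}(w)}=(1-z_N/N)^N\to L_p(w)$.

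If only $\operatorname{Re}w\ge0$, use

$$
\big|e^{-T_{N,r}(w)}-e^{-T_{N,r}(w+\epsilon)}\big|\le1-e^{-T_{N,r}(\epsilon)} .
$$

The first case gives $\limsup_N|Ee^{-T_{N,r}(w)}-L_p(w+\epsilon)|\le1-L_p(\epsilon)$. As $\epsilon\downarrow0$, bounded convergence yields $L_p(w+\epsilon)\to L_p(w)$ and $L_p(\epsilon)\to1$. ∎

**Proof of Theorem 1.** Let $\mathbb B$ be either $\mathcal S$ or $\mathcal T$, let $p=\alpha/2$, and set

$$
A_N=a_N^{-2}\sum_{n=1}^NX_n\otimes X_n=\sum_{n=1}^N\Big(\frac{\|X_n\|}{a_N}\Big)^2\,\Theta_n\otimes\Theta_n .
$$

*Step 1: the characteristic functional.* Let $\ell$ be a continuous real linear functional on $\mathbb B$. Lemma 1 with $r=2$ and $w(x)=-i\ell(x\otimes x)$ gives

$$
Ee^{i\ell(A_N)}\to\exp\Big\{-\Gamma(1-p)\int_{\mathbb S}\big(-i\ell(x\otimes x)\big)^p\,\Gamma_X(dx)\Big\}. \tag{4}
$$

For real $y$,

$$
\Gamma(1-p)(-iy)^p=s_p|y|^p\big(1-i\operatorname{sign}(y)\tan(\pi p/2)\big).
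$$

So for $\ell=\langle\phi,\cdot\rangle_{\mathcal S}$, the limit in (4) is the right-hand side of (3).

*Step 2: convergence in $\mathbb B$.* Fix an orthonormal basis of $L^2$. Let $\Pi_m$ be the projection onto its first $m$ vectors, or the identity if $m$ exceeds the dimension. For fixed $m$, the operators $A_{N,m}=\Pi_mA_N\Pi_m$ lie in a finite dimensional space and are continuous linear images of $A_N$. By (4), their characteristic functions converge to a function that is continuous at zero. Lévy's continuity theorem shows that $A_{N,m}$ converges in distribution as $N\to\infty$.

For $x\in\mathbb S$,

$$
\|x\otimes x-\Pi_mx\otimes\Pi_mx\|_{\mathbb B}\le2\|x-\Pi_mx\|=:w_m(x),
$$

so the triangle inequality gives $\|A_N-A_{N,m}\|_{\mathbb B}\le T_{N,2}(w_m)$. By Fact 2, (2) and Lemma 1,

$$
\limsup_{N,M\to\infty}\rho(A_N,A_M)\le2\limsup_{N\to\infty}\rho(A_N,A_{N,m})\le6\big(1-L_p(w_m)\big).
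$$

Since $0\le w_m\le2$ and $w_m\to0$ pointwise, the right-hand side tends to zero as $m\to\infty$. The distributions of $A_N$ thus form a Cauchy sequence. By Fact 2, $A_N\xrightarrow{d}C_\infty$ for some random element $C_\infty$ of $\mathbb B$.

By Step 1, $C_\infty$ satisfies (3). The exponent in (3) is positively homogeneous of degree $p$ in $\phi$, so $C_\infty$ is strictly $p$-stable. The two choices of $\mathbb B$ give the same limit law because $\mathcal T$ embeds continuously in $\mathcal S$.

*Step 3: the sample mean.* We have $A_N-Na_N^{-2}\widehat C=Na_N^{-2}\,\bar X_N\otimes\bar X_N$. Take $r=1+\alpha/2$, so that $\max(1,\alpha)<r<2$. By convexity, $\|\bar X_N\|^r\le N^{-1}\sum_n\|X_n\|^r$, and therefore

$$
\big\|A_N-Na_N^{-2}\widehat C\big\|_{\mathbb B}=Na_N^{-2}\|\bar X_N\|^2\le N^{1-2/r}\,T_{N,r}(1)^{2/r}.
$$

Lemma 1 with the constants $w=-it$, $t\in\mathbb R$, and Lévy's continuity theorem show that $T_{N,r}(1)$ converges in distribution. Since $1-2/r<0$, the bound tends to zero in probability. Slutsky's lemma completes the proof. ∎

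**Proof of Corollary 1.** The symmetric nonnegative operators form a closed subset of $\mathcal T$ that contains every $A_N$. By the portmanteau theorem, it contains $C_\infty$ a.s. The trace is continuous on this set. So is each ordered eigenvalue, by the inequality $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_{\mathcal T}$, see [11, Lemma 2.2].

Since $\operatorname{tr}A_N=T_{N,2}(1)$, Step 2 and Lemma 1 give

$$
Ee^{-t\operatorname{tr}C_\infty}=\exp\{-\Gamma(1-p)t^p\},\qquad t>0,\quad p=\alpha/2 .
$$

Letting $t\to\infty$ shows that $P(\operatorname{tr}C_\infty=0)=0$. Both limits now follow from Theorem 1 in $\mathcal T$ and the continuous mapping theorem. ∎

**Remark 2.** The most direct earlier route known to us is truncation. It requires:

1. a Poisson limit for the large observations;
2. a Karamata estimate for the small ones;
3. a construction of the limiting series and removal of the truncation;
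4. evaluation of the Lévy–Khintchine integral, to obtain (3);
5. a separate estimate for the sample mean.

Lemma 1 is essentially the fourth item, carried out before $N\to\infty$ rather than after. This makes the Poisson limit and the series unnecessary. The tail estimate enters once, as a dominating function, and the projection error and the sample mean are bounded by sums to which the same lemma applies.

## References

[1] H. Adrat, L. Coutin, L. Decreusefond, L. Huang, Additive LePage representation and consequences, 2026, arXiv:2612.05663.

[2] A. Araujo, E. Giné, The Central Limit Theorem for Real and Banach Valued Random Variables, Wiley, 1980.

[3] R.M. Balan, B. Saidani, Stable Lévy motion with values in the Skorokhod space: construction and approximation, 2018, arXiv:1809.02103.

[4] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, 1987.

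[5] J. Dauxois, A. Pousse, Y. Romain, Asymptotic theory for the principal component analysis of a vector random function, J. Multivariate Anal. 12 (1982) 136–154.

[6] Yu. Davydov, I. Molchanov, S. Zuyev, Strictly stable distributions on convex cones, Electron. J. Probab. 13 (2008) 259–321.

[7] Yu. Davydov, I. Molchanov, S. Zuyev, Stability for random measures, point processes and discrete semigroups, Bernoulli 17 (2011) 1015–1043.

[8] R.M. Dudley, Real Analysis and Probability, Cambridge University Press, 2002.

[9] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, second ed., Wiley, 1971.

[10] E. Giné, Domains of attraction in Banach spaces, Séminaire de Probabilités 13 (1979) 22–40.

[11] L. Horváth, P. Kokoszka, Inference for Functional Data with Applications, Springer, 2012.

[12] P. Kokoszka, R. Kulik, Principal component analysis of infinite variance functional data, J. Multivariate Anal. 193 (2023) 105123.

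[13] P. Kokoszka, S. Stoev, Q. Xiong, Principal components analysis of regularly varying functions, Bernoulli 25 (2019) 3864–3882.

[14] J. Kuelbs, V. Mandrekar, Domains of attraction of stable measures on a Hilbert space, Studia Math. 50 (1974) 149–162.

[15] R. LePage, M. Woodroofe, J. Zinn, Convergence to a stable distribution via order statistics, Ann. Probab. 9 (1981) 624–632.

[16] S.I. Resnick, Heavy-Tail Phenomena, Springer, 2007.
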